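# Counting causal influences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal system on $n$ variables can contain of order $n^2$ cause–effect relations. Measures of causal strength were introduced so that the negligible ones could be left out. We ask how many must remain, whatever method of simplification is used.

We consider arbitrary finite-valued causal Bayesian networks whose conditional probabilities are all at least $\eta>0$. Each has a structural model, with the same time order and a hidden confounder, that reproduces the observational distribution exactly and the effect of every single-variable intervention on every $q$ variables up to total variation $\varepsilon\le 1/2$. In this model, the fraction of variables that influence more than $s$ others is $O(s^{-\varepsilon/(2q)})$, uniformly in $n$. For $q\ge2$, small $\varepsilon$ and $\eta\le\varepsilon/q$, the exponent is optimal up to an absolute factor, and the number of influences needed in the worst case is $n^{2-\Theta(\varepsilon/q)}$.

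For systems with one layer of causes and one layer of effects, a power law also holds for any fixed number of simultaneous interventions. The simplified model may contain influences that the true system lacks. This is unavoidable: if arrows may only be deleted, order $n^2$ of them can be necessary.

## 1. Introduction

A causal diagram is useful only if it leaves most things out. Janzing, Balduzzi, Grosse-Wentrup and Schölkopf [12] motivated their measure of causal strength by this point: which links deserve a place in the diagram depends on the precision one needs. Their measure assigns a cost to removing given arrows. It leaves open whether a large system has any economical description at a given precision.

We study this question in the following setting. Let $G$ be a causal directed acyclic graph (DAG) on variables $X_1,\dots,X_n$, each with $r\ge2$ values, and let

$$P(x_1,\dots,x_n)=\prod_j P(x_j\mid pa_j).$$

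The variables are divided into ordered *tiers*, and every arrow leads from an earlier tier to a later one. Any DAG fits this scheme, since the tiers may be single nodes in a causal order. A *two-tier system* consists of independent causes and their effects. Our only assumption on the mechanisms is that they have *noise level* $\eta>0$:

$$P(x_j\mid pa_j)\ge\eta\qquad\text{for all } j,\ x_j,\ pa_j. \tag{1}$$

In particular, $r\le 1/\eta$. Degrees, depth and functional form are unrestricted.

An experiment sets one variable and records at most $q$ variables. We seek one structural model that predicts every such experiment to within $\varepsilon$ and in which interventions change few variables. The results are as follows.

* Every system satisfying (1) has such a model in which all but $Ms^{-\varepsilon/(2q)}n$ variables influence at most $s$ others, for all $s$ at once (Theorem 5). The constant $M$ does not depend on $n$. Thus 99% of the variables influence only a bounded number of others, however large the system is.
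* For two-tier systems, a bound of this form with a smaller exponent holds for each given $s$ when a fixed number of variables are set together (Theorem 6).
* For $q\ge2$, small $\varepsilon$ and $\eta\le\varepsilon/q$, the exponent $\varepsilon/q$ has the right order (Theorem 7).

These are statements about what local experiments can establish. They do not say that the true mechanisms are sparse.

### 1.1. Related work

*Causal strength:* The strength $\mathfrak C_S$ of a set of arrows in [12] is the relative entropy between $P$ and the distribution obtained by cutting those arrows. An error-correcting code shows there that individually weak arrows can be jointly strong. Codes also supply our extremal examples.

*Reduced causal models:* Ilse et al. [10] replace many hidden confounders by one while preserving interventional distributions. Emadi [5] measures the number of bits needed to answer classes of causal queries. We count cause–effect pairs and allow a prescribed error. We know of no earlier bound of this kind for arbitrary mechanisms.

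*Locally decodable codes:* Bounding the information in a random sample of coordinates is the method of Katz and Trevisan [13]. For the relaxed codes of Ben-Sasson et al. [2], Gur and Lachish [9] combined it with a small "kernel" of frequently read coordinates; see also [3]. Goldberg, Gur and Saraogi [7, 8] obtained the right order of the exponent. In Lemma 4, the choice of kernel and the use of Janson's inequality follow [7], and inverse-probability weighting also appears in [8]. Those papers prove that certain codes cannot exist. We use their tools, with a coupling and a minimax argument, to construct a model of an arbitrary system. Our lower bound follows the pattern of the constructions in [2].

*Sensitivity of algorithms:* Fleming and Yoshida [6] and Yoshida and Zhang [15] show that a small change to a constraint satisfaction problem can force a large change in its approximate solutions. Theorem 7 is similar in spirit. Here each local statistic must be matched separately, and the forced change must occur for many causes in one system.

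## 2. Requirements for a description

A *description* of the system is a set of structural equations in the same variables, driven by one hidden variable $U$ with finitely many values. Write $X$ for their solution without intervention and $X^{i,v}$ for their solution under $do(X_i=v)$. Both are functions of $U$.

For random vectors or distributions, let $d_q$ be the largest total variation distance between corresponding marginals on at most $q$ coordinates. A description has *precision* $(q,\varepsilon)$ if it meets three requirements.

**R0.** *Time order:* Each variable is a function of $U$ and of variables in earlier tiers.

**R1.** *Observations:* $X$ has distribution $P$.

**R2.** *Experiments:* $d_q\big(X^{i,v},\,P(\cdot\mid do(X_i=v))\big)\le\varepsilon$ for all $i$ and $v$.

R0 permits confounding, which arises naturally when arrows from a common cause are omitted. R2 has no exceptions: it covers every intervention and every choice of recorded variables.

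**Definition 1 (Influence and reach).** In a description, $X_i$ *influences* $X_j$, $j\neq i$, if $X_j^{i,v}\ne X_j$ with positive probability for some $v$. The *reach* of $X_i$ is the number of variables it influences.

We count influences because the number of arrows depends on which mediators are drawn. Routing a two-tier system through one new node with a large alphabet leaves at most $n$ arrows and simplifies nothing.

Call $(X^{i,v})_v$ a *response* of $X_i$ if these random vectors are jointly distributed with $X\sim P$ and satisfy the following:

* $X_i^{i,v}=v$;
* apart from coordinate $i$, the vectors $X^{i,v}$ and $X$ differ only in tiers later than that of $i$;
* $X^{i,v}=X$ whenever $X_i=v$.

**Lemma 1 (Realizing responses).** *Any choice of one response for each variable is realized by a description satisfying R0 and R1. For two tiers, its arrows can be taken to be exactly its influences.*

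*Proof.* Draw the responses independently given $X$, and let $U$ consist of $X$ and all responses. The equation for node $j$ compares its inputs with the values $X$ stored in $U$. If the earliest tier containing a discrepancy contains exactly one, at node $i$ with value $v$, it outputs $X_j^{i,v}$. Otherwise it outputs $X_j$. This gives the required solutions. With two tiers, node $j$ only needs to inspect the causes that influence it. ∎

We also need a standard estimate. Logarithms are natural.

**Lemma 2 (Information bounds the effect of a switch).** *Let $V,W,S$ be finite random variables with $P(v\mid w)\ge\eta$ for all $v,w$. Then*

$$\mathbb E\max_{u,v}\ \mathrm{TV}\big(P(S\mid W,V=u),\,P(S\mid W,V=v)\big)\le\sqrt{2I(V;S\mid W)/\eta}.$$

*Proof.* For each $w$ and $u$, the relative entropy of $P(S\mid w,u)$ from $P(S\mid w)$ is at most $I(V;S\mid W=w)/\eta$. Apply Pinsker's inequality, the triangle inequality and Jensen's inequality. ∎

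## 3. Problems of deleting weak arrows

### 3.1. Where deletion suffices

If only one outcome is recorded at a time, weak influences can simply be discarded.

**Proposition 3 (Single outcomes).** *Under (1), there is a description of precision $(1,\varepsilon)$ in which each variable is influenced by at most $2\log r/(\eta\varepsilon^2)$ others, all of them its ancestors in $G$.*

*Proof.* Number the variables consistently with the tiers, and put $I_{ij}=I(X_i;X_j\mid X_1,\dots,X_{i-1})$ for $i<j$. The chain rule gives $\sum_iI_{ij}\le\log r$. By Lemma 2, setting $X_i$ moves the distribution of $X_j$ by at most $\sqrt{2I_{ij}/\eta}$. Take the responses of any structural model of the true system, replace $X_j^{i,v}$ by $X_j$ whenever $I_{ij}\le\eta\varepsilon^2/2$, and apply Lemma 1. ∎

Noise is needed even here. If $n/2$ causes are constantly zero and each of $n/2$ effects is their parity, all $n^2/4$ influences are necessary for $\varepsilon<1/2$.

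For two tiers and any $q$, the measure of [12] gives a valid deletion rule. By Theorem 4 of that paper, the strength of an arrow is then the mutual information between its ends given the other causes. Feed each arrow of strength at most $\eta\varepsilon^2/(2q^2)$ with the value its source would have had without intervention. By Lemma 2, each recorded effect contributes an error of at most $\varepsilon/q$. The difficulty is that there may be no weak arrows.

### 3.2. Where no deletion rule helps

**Example 1 (Parities).** Take $m$ independent fair causes $X_1,\dots,X_m$ and $2m$ effects

$$Y_j=\bigoplus_l X_l,\qquad Z_i=\bigoplus_{l\ne i}X_l\qquad(1\le i,j\le m),$$

each flipped independently with probability $\eta$. Under $do(X_i=v)$ we have $Y_j\oplus Z_i=v$ with probability at least $1-2\eta$.

Suppose $2\eta+\varepsilon<1/2$. In a description of precision $(2,\varepsilon)$, this identity holds for both $v=0$ and $v=1$ with positive probability. Hence $X_i$ influences $Y_j$ or $Z_i$. The true DAG has no path from $X_i$ to $Z_i$. A description that uses only true arrows must therefore keep all $m^2=n^2/9$ arrows $X_i\to Y_j$, however its mechanisms are refitted.

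Yet $m$ arrows suffice. Store the undisturbed values of all variables in $U$, and let a change of $X_i$ flip $Z_i$ and nothing else. Under $do(X_i=v)$, both this model and the true one have the form $Y_j=S$, $Z_l=S\oplus X_l$ before noise. In both, $S$ is a fair bit independent of any $m-2$ of the other causes. The description thus has precision $(m-2,0)$.

No ranking of the true arrows can therefore give a general subquadratic bound. We now show that one does hold when influences may be reassigned.

## 4. Describing a system by few influences

### 4.1. Patching a distribution

A *$p$-random set* contains each coordinate independently with probability $p$. For strings $z,z'$ and a set $K$, let $z[K\leftarrow z']$ be the string that equals $z'$ on $K$ and $z$ elsewhere.

**Lemma 4 (Patching).** *Let $q,D\ge1$ be integers, let $0<\delta<1$ and $0<p\le1$, and put*

$$\Lambda=4q^2\delta^{-2}\log(r/\delta).$$

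*Let $Z,Z'$ be random strings of the same length over $r$ symbols. Let $R$ be a $p$-random set that is independent of $Z$ and independent of $Z'$, though not necessarily of the pair. Suppose that $\Pr(Z_R\ne Z'_R)\le\delta$.*

*Then there are a fixed set $C$ with $|C|\le (q^2/\delta)(\Lambda/p)^D$ and a random set $K\subseteq C$, independent of $(Z,Z')$, such that*

$$d_q\big(Z[K\leftarrow Z'],\,Z'\big)\le q/D+4\delta .$$

The proof is in Appendix A.1. The size of the patch does not depend on the length of the strings, although $Z$ and $Z'$ may differ in a constant fraction of their coordinates.

### 4.2. The power law

**Theorem 5 (Most variables have bounded reach).** *Let $q\ge1$, $0<\varepsilon\le1/2$ and $\eta>0$. There is a constant $M=M(q,\varepsilon,\eta)$ such that every system on $n$ variables with noise level $\eta$ has a description of precision $(q,\varepsilon)$ with*

$$\#\{i:\ X_i\text{ has reach greater than }s\}\le M\,s^{-\varepsilon/(2q)}\,n\qquad\text{for all }s\ge1. \tag{2}$$

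*This description has $O(n^{2-\varepsilon/(2q)})$ influences. For two-tier systems, the same bounds hold for its arrows.*

*Proof.* Put $D=\lfloor2q/\varepsilon\rfloor$, $\delta=\varepsilon/15$ and $\gamma=\delta/q$. Since $2q/\varepsilon\ge4$, we have $q/D\le2\varepsilon/3$, and so $q/D+5\delta\le\varepsilon$.

For each $i$, choose a response of smallest reach among those satisfying R2. Such responses exist, since a structural model of the true system supplies one. Combine them by Lemma 1. To prove (2), fix $p\in(0,1]$ and let $R$ be a $p$-random set of variables.

*Step 1: Few variables are visible in the sample.* Give the variables independent uniform marks in $[0,1]$. Order them by tier, and within each tier by mark. This is always a causal order. Let $W_i$ be the vector of predecessors of $X_i$. For fixed marks and fixed $R$, the chain rule gives

$$\sum_i I(X_i;X_R\mid W_i)=H(X_R)\le|R|\log r.$$

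Let $J_i$ be the average of the $i$th term over $R$ and the marks, conditional on the mark of $i$ being at least $1-\gamma$. That event has probability $\gamma$, and all terms are nonnegative. Hence $\sum_iJ_i\le pn\log r/\gamma$, and

$$\#\{i:J_i>\eta\delta^2/2\}\le\frac{2q\log r}{\eta\delta^3}\,pn. \tag{3}$$

*Step 2: Coupling observation and intervention.* Fix $i$ with $J_i\le\eta\delta^2/2$ and a value $v$. Draw the conditioned marks, $R$ and $X\sim P$ independently. If $X_i=v$, put $X'=X$. Otherwise draw $X'$ from $P(\cdot\mid W_i,X_i=v)$. Conditionally on the marks, $R$, $W_i$ and $X_i$, couple it with $X$ so that $X'_R=X_R$ with the largest possible probability.

Given the marks and $R$, the distribution of $X'$ is

$$\sum_wP(w)\,P(\cdot\mid W_i=w,X_i=v)=P(\cdot\mid do(X_i=v)).$$

Thus $R$ is independent of $X'$, as it is of $X$. Lemma 2 and Jensen's inequality give

$$\Pr(X_R\ne X'_R)\le\sqrt{2J_i/\eta}\le\delta.$$

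*Step 3: Building the response.* Apply Lemma 4 to $X,X'$ and form $X[K\leftarrow X']$. Overwrite coordinate $i$ with $v$. This cannot increase the distance $d_q$ from $X'$, because $X'_i=v$.

Next restore all other coordinates in the tier of $i$ to their values in $X$. Such a coordinate differs between $X$ and $X'$ only if its mark exceeds that of $i$, which has probability at most $\gamma$. The restoration therefore costs at most $q\gamma=\delta$.

Call the result $X^{i,v}$. It agrees with $X$ in earlier tiers, and it equals $X$ when $X_i=v$, because $X'$ has both properties. Its error is at most $q/D+5\delta\le\varepsilon$. Carrying this out for all $v$, independently given $X$, gives a response that satisfies R2 and has reach at most $(rq^2/\delta)(\Lambda/p)^D$.

*Step 4: Choosing $p$.* Given $s$, put $p=\Lambda\,(rq^2/(\delta s))^{1/D}$. If $p\le1$, every variable of reach greater than $s$ is counted in (3). If $p>1$, the right side of (3) exceeds $n$ anyway. Since $1/D\ge\varepsilon/(2q)$ and $r\le1/\eta$, this proves (2). Summing over $s<n$ bounds the number of influences, and Lemma 1 gives the statement about arrows. ∎

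**Remark 1.** Suppose that the results of all these experiments are known to accuracy $\varepsilon$, together with the time order and the full observational distribution. If hidden confounding is not excluded, this knowledge cannot establish that more than a fraction $Ms^{-\varepsilon/(2q)}$ of the variables each affect more than $s$ others.

## 5. Joint interventions

Patches for different causes cannot simply be superimposed. They may overlap, and the right patch for one cause may depend on which others were changed. If every patched node had to inspect all possible partners, the graph would be dense again. For two tiers this can be avoided.

Say that a description has precision $(q,\varepsilon)$ *for $a$ interventions* if R0 and R1 hold and R2 holds for every joint intervention on at most $a$ causes. Effects have no children, so interventions on them add nothing.

**Theorem 6 (Power law for joint interventions).** *For all integers $a,q\ge1$ and all $\varepsilon,\eta\in(0,1)$, there are constants $M,\alpha>0$ with the following property. For every $s\ge1$, every two-tier system on $n$ variables with noise level $\eta$ has a description of precision $(q,\varepsilon)$ for $a$ interventions in which all but $Ms^{-\alpha}n$ causes have at most $s$ outgoing arrows. In particular, $O(n^{2-\alpha/(1+\alpha)})$ arrows suffice.*

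The proof is in Appendix A.2. It treats the patches as additional effects and patches them in turn. A random coloring of the causes fixes the order in which patches are composed, so that no node needs to know about interventions outside its own parents. We do not claim that the resulting $\alpha$ is optimal.

## 6. Optimality of the exponent

**Theorem 7 (Many variables can need large reach).** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds. Let $q\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\eta\le\varepsilon/q$, and put $\beta=c_0\varepsilon/q$. For all sufficiently large $s$ and all $n\ge s^{1+\beta}$, there is a binary two-tier system on $n$ variables with noise level $\eta$ such that, in every description of precision $(q,\varepsilon)$, at least $s^{-\beta}n$ variables have reach greater than $s$.*

In these systems the effects store an encoding of the causes, together with locally checkable evidence that the encoding is correct. A description can misrepresent each piece of evidence only with probability $O(\varepsilon)$. This forces the change of one cause to spread through about $q/\varepsilon$ stages of the encoding. The proof, in Appendix A.3, uses neither R0 nor R1.

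Let $N(n)$ be the least number of influences in a description of precision $(q,\varepsilon)$, maximized over systems on $n$ variables with noise level $\eta$.

**Corollary 8 (The number of influences).** *For fixed $q\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\eta\le\varepsilon/q$, and for all large $n$,*

$$n^{2-2c_0\varepsilon/q}\ \le\ N(n)\ \le\ O\big(n^{2-\varepsilon/(2q)}\big).$$

*The same bounds hold for the number of arrows needed for two-tier systems.*

*Proof.* The upper bound is Theorem 5. For the lower bound, take $s=\lfloor n^{1/(1+\beta)}\rfloor$ in Theorem 7. Then $s^{1-\beta}n\sim n^{2/(1+\beta)}$, and $2/(1+\beta)>2-2\beta$. With two tiers, every influence requires its own arrow. ∎

By Proposition 3, $N(n)=O(n)$ for $q=1$. At high precision and low noise, passing from single outcomes to pairs thus raises the worst case from linear to nearly quadratic.

## 7. Conclusions

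At any fixed local precision, every finite-valued causal system with noise level $\eta$ has a description in which most variables have bounded reach. The exceptions obey a power law, and the best exponent valid for all $\eta>0$ has order $\varepsilon/q$ when $q\ge2$ and $\varepsilon$ is small. Such a description cannot in general be found by ranking and deleting true arrows.

The results concern existence. The constants are large, the hidden variable may have many values, and we give no efficient algorithm. We also leave open joint interventions in systems with more than two tiers, and the best exponent when $\eta$ is large compared with $\varepsilon/q$.

## Appendix: Proofs

### A.1. Proof of Lemma 4

We use the weighted form of Janson's inequality [11]. Let $V=\sum_\theta w_\theta I_\theta$, where $w_\theta\ge0$ and $I_\theta=1\{S_\theta\subseteq R\}$. Then

$$\Pr(V<\mathbb EV-\delta)\le e^{-\delta^2/(2\Delta)},\qquad \Delta=\sum_{\theta,\theta':\,S_\theta\cap S_{\theta'}\ne\emptyset}w_\theta w_{\theta'}\,\mathbb E[I_\theta I_{\theta'}]. \tag{4}$$

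The usual proof covers weights. If $V_\theta$ is the sum of the terms whose sets meet $S_\theta$, Harris's inequality gives

$$\mathbb E[e^{-\lambda V}\mid I_\theta=1]\ge\big(1-\lambda\,\mathbb E[V_\theta\mid I_\theta=1]\big)\,\mathbb Ee^{-\lambda V}.$$

Hence $-\frac{d}{d\lambda}\log\mathbb Ee^{-\lambda V}\ge\mathbb EV-\lambda\Delta$ for $\lambda\ge0$. Integration and Markov's inequality yield (4).

Put $L=\Lambda/p>1$. A *test* $\theta$ is an event $E_\theta$ depending on a set $B_\theta$ of at most $q$ coordinates. We first show that for every probability distribution $\mu$ on tests, some set $K$ with $|K|\le qL^D$ satisfies

$$\sum_\theta\mu_\theta\big\{\Pr(Z[K\leftarrow Z']\in E_\theta)-\Pr(Z'\in E_\theta)\big\}\le q/D+3\delta. \tag{5}$$

*Choice of $K$.* This step follows [7]. Let $d(j)=\mu\{\theta:j\in B_\theta\}$, so that $\sum_jd(j)\le q$. Ignore tests of weight zero. Give each coordinate with $d(j)>0$ the *level* $\lfloor\log_L(1/d(j))\rfloor$. Call an integer $k\ge1$ *bad* for $\theta$ if, for some $m\ge1$, at least $m$ elements of $B_\theta$ have levels in $[k,k+m)$.

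At most $q$ integers are bad for a given test. To see this, take the smallest bad integer and an interval witnessing it, then the smallest bad integer beyond that interval, and so on. These intervals are disjoint and cover all bad integers. Their total length is at most $|B_\theta|$.

Consequently some $k\in\{1,\dots,D\}$ is bad for tests of total weight at most $q/D$. Fix this $k$ and call the remaining tests *good*. Let

$$K=\{j:d(j)>L^{-k}\},\qquad S_\theta=B_\theta\setminus K.$$

Then $|K|\le qL^k$, and $K$ consists of the coordinates of level below $k$. If $\theta$ is good, every nonempty $S\subseteq S_\theta$ contains an element of level at least $k+|S|$. Therefore

$$\mu\{\theta':S\subseteq B_{\theta'}\}\le L^{-k-|S|}. \tag{6}$$

*Estimation from the sample.* Define

$$f(z)=\sum_{\theta\text{ good}}\mu_\theta1\{z\in E_\theta\},\qquad \hat f(z)=\sum_{\theta\text{ good}}\mu_\theta\,p^{-|S_\theta|}\,1\{S_\theta\subseteq R\}\,1\{z\in E_\theta\}.$$

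For fixed $z$, the mean of $\hat f(z)$ is $f(z)$. By (6), the quantity $\Delta$ in (4) satisfies

$$\Delta\le\sum_{\theta\text{ good}}\mu_\theta\sum_{\emptyset\ne S\subseteq S_\theta}p^{-|S|}L^{-k-|S|}\le L^{-k}\big((1+1/\Lambda)^q-1\big)\le\frac{2q}{\Lambda L^k}.$$

It follows that $\Pr(\hat f(z)<f(z)-\delta)\le(\delta/r)^{qL^k}$.

Condition on $Z$, which does not change the distribution of $R$. At most $r^{qL^k}$ strings agree with $Z$ outside $K$. With probability at least $1-\delta$, all of them satisfy $f\le\hat f+\delta$, and one of them is $Z[K\leftarrow Z']$.

Moreover, $\hat f$ reads only coordinates in $K\cup R$. It therefore has the same value at $Z[K\leftarrow Z']$ and at $Z'$ whenever $Z_R=Z'_R$. Using $f\le1$ and $\hat f\ge0$, we obtain

$$\mathbb Ef(Z[K\leftarrow Z'])\le\mathbb E\hat f(Z')+3\delta=\mathbb Ef(Z')+3\delta.$$

The equality uses the independence of $R$ and $Z'$. The tests that are not good contribute at most $q/D$, which proves (5).

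*All tests at once.* Apply the minimax theorem to the finite game in which one player chooses a set of size at most $qL^D$ and the other chooses a test. It gives a random set $K$, independent of $(Z,Z')$, for which each difference in (5) is at most $q/D+3\delta$. This is a bound on $d_q$.

Finally, let $C=\{j:\Pr(j\in K)>\delta/q\}$. Then $|C|\le q^2L^D/\delta$. Replacing $K$ by $K\cap C$ affects any given $q$ coordinates with probability at most $\delta$. ∎

### A.2. Proof of Theorem 6

Write $X$ for the causes and $Y$ for the effects. Constants $c_1,c_2,c_3,d$ depend only on $a,q,\varepsilon,\eta$. Put

$$h=\lceil3(a+q)^2/\varepsilon\rceil,\qquad\varepsilon_1=\frac{\varepsilon\eta^a}{3a},\qquad\delta=\varepsilon_1/5,\qquad D=\lceil(q+a)/\delta\rceil .$$

With $q+a$ in place of $q$, Lemma 4 gives error at most $\varepsilon_1$ and $|C|\le c_1p^{-D}$. For a parameter $g\in(0,1]$, define $\kappa_0=1$ and

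$$p_k=g/\kappa_{k-1},\qquad s_k=c_1p_k^{-D},\qquad\kappa_k=\kappa_{k-1}+r^2s_k\qquad(1\le k\le h).$$

Until the last step, fix a coloring of the causes with colors $1,\dots,h$.

*Step 1: A table of patches.* We construct random tables $T^0,\dots,T^h$, each extending the previous one, where $T^k$ has at most $\kappa_kn$ entries. Each position in a table is *owned* by one effect. Start with $T^0=Y$, where each effect owns its own position.

Suppose $T^{k-1}$ has been constructed. Let $W$ be the vector of causes whose color is not $k$, and let $R$ be $p_k$-random. Since the causes are independent,

$$\sum_{i\text{ of color }k}\mathbb E_R\,I(X_i;T^{k-1}_R\mid W)\le\mathbb E_RH(T_R^{k-1})\le gn\log r.$$

Call $i$ a *hub* if its term exceeds $\eta\delta^2/2$. Over all colors there are at most $c_2gn$ hubs.

Let $i$ be a non-hub of color $k$, and let $u\ne v$. Let $Z$ and $Z'$ have the distributions of $(W,T^{k-1})$ given $X_i=u$ and given $X_i=v$. For each $R$, couple them so that their $W$-parts coincide and their entries in $R$ agree with maximal probability. By Lemma 2, they meet the hypotheses of Lemma 4. Let $C$ be the resulting set and $\tilde Z$ the patched string. We may assume that $C$ contains only table positions.

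For each $e\in C$, append a new position $e'$ with the same owner. Fill these positions, using fresh randomness, from the conditional distribution of $\tilde Z_C$ given $Z$, evaluated at the actual $(W,T^{k-1})$. Where that conditional is undefined, choose it arbitrarily. Let $\sigma_{i,u,v}$ send each $e\in C$ to $e'$ and fix every other position.

Doing this for all such $i,u,v$ defines $T^k$. Write $T=T^h$. With $e$ ranging over the positions of $T^{k-1}$, the construction gives

$$d_{q+a}\Big(\big(W,(T_{\sigma_{i,u,v}(e)})_e\big)\,\big|\,X_i=u,\ \ \big(W,(T_e)_e\big)\,\big|\,X_i=v\Big)\le\varepsilon_1. \tag{7}$$

*Step 2: The structural equations.* Write $T=F(X,\xi)$ with finite-valued noise $\xi$ independent of $X$. The hidden variable is $(X^0,\xi)$, where $X^0$ holds the undisturbed values of the causes. Given actual values $x$ of the causes, effect $j$ is computed as follows.

1. Let $\bar x$ equal $x$ on the hubs and $X^0$ elsewhere, and form the table $F(\bar x,\xi)$.
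2. Start at position $j$. Apply $\sigma_{i,X_i^0,x_i}$ for every non-hub with $x_i\ne X_i^0$, in increasing order of color, breaking ties by index.
3. Output the entry at the position reached.

Without intervention this gives the true distribution. The maps $\sigma$ preserve owners, so effect $j$ depends on a non-hub $i$ only if $j$ owns a position moved by some $\sigma_{i,u,v}$. Each non-hub therefore has at most $r^2s_h$ children.

*Step 3: Accuracy.* Consider $do(X_A=v)$ with $|A|\le a$ and a recorded set $B$ with $|B|\le q$. Assume that the causes in $A\cup B$ have distinct colors. Condition on the undisturbed values $u$ of the non-hubs in $A$. Then $(\bar x,F(\bar x,\xi))$ is distributed as $(X,T)$ given that the hubs in $A$ have their values from $v$ and the non-hubs in $A$ have their values from $u$.

The recorded effects are the entries at positions $\sigma_m\cdots\sigma_1(j)$, where $m\le a$. Suppose $\sigma_m$ belongs to cause $i$ of color $k$. The positions $\sigma_{m-1}\cdots\sigma_1(j)$ lie in $T^{k-1}$, and all other causes in $A\cup B$ belong to $W$.

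Condition both sides of (7) on the specified values of $X_{A\setminus\{i\}}$. This event has the same probability on both sides, and that probability is at least $\eta^a$. Hence removing $\sigma_m$, while changing the condition $X_i=u_i$ to $X_i=v_i$, moves the recorded distribution by at most $\varepsilon_1\eta^{-a}$.

After $m$ such steps we reach the distribution of the recorded variables given $X_A=v$. This is their interventional distribution. The total error is at most $\varepsilon/3$, also after averaging over $u$.

*Step 4: A single graph.* Choose the colors independently and uniformly, and include them in the hidden variable. The assumption of Step 3 fails with probability at most $\varepsilon/3$.

Put $\tau=\varepsilon/(3aq)$. Keep an arrow only if it is used with probability greater than $\tau$ over the coloring. Feed every other arrow with the undisturbed value of its source. For given $A$ and $B$, this changes the record with probability at most $aq\tau=\varepsilon/3$. The description therefore has the required precision.

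At most $2c_2gn/\tau$ causes are hubs with probability greater than $\tau/2$. Every other cause keeps at most $2r^2s_h/\tau$ arrows. By the recursion defining $s_h$, this is at most $c_3g^{-d}$ for some $d>0$.

For $s\ge c_3$, take $g=(c_3/s)^{1/d}$ and $\alpha=1/d$. Smaller $s$ are covered by enlarging $M$. The choice $s=n^{1/(1+\alpha)}$ gives the bound on the total number of arrows. ∎

### A.3. Proof of Theorem 7

We use the existence of probabilistically checkable proofs of proximity [2, 4] in the following form.

> There are absolute constants $k_0$ and $\rho\in(0,1/8]$ such that every Boolean circuit with input $y$ has an associated list of constraints, each involving at most $k_0$ bits of $y$ and of an auxiliary string $\pi$. The list and $\pi$ have length polynomial in the size of the circuit. If $y$ is accepted, some $\pi$ satisfies all constraints. If $y$ differs from every accepted input in at least a fraction $1/16$ of its bits, every $\pi$ violates at least a fraction $\rho$ of them.

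The constants $A_1,A_2,A_3\ge1$ below are absolute.

*Step 1: The system.* Let $t$ be an integer, fixed in Step 3, and let $b$ be large. Take a field $\mathbb F$ whose size $Q$ is a power of two with $8tb\le Q<16tb$, and a subset $H$ of size $b$. The causes are independent fair bits $X_z$, $z\in H^t$. They extend uniquely to a polynomial on $\mathbb F^t$ of degree less than $b$ in each variable.

Label each point of $\mathbb F^t$ by the value of this polynomial, regarded as a constant polynomial. Label each axis-parallel line by the restriction of the polynomial to it. Encode all labels with one binary linear code of constant rate and relative distance at least $1/4$.

A *link* is a point together with an axis-parallel line through it. A circuit of size polynomial in $b$ checks that two given words encode a constant and a univariate polynomial that takes this value at the point. Attach the constraints of that circuit to the link.

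Before noise, the effects are the following functions of the causes:

* the bits of all encoded labels;
* for each link, the bits of an auxiliary string satisfying its constraints;
* for each constraint and each assignment $\omega$ satisfying it, a bit $w_\omega$ indicating whether the bits of that constraint equal $\omega$.

Flip each effect independently with probability $\eta$. There are $tQ^t$ links, so the system has $n_0\le C_tb^{t+A_1}$ variables, where $C_t$ depends only on $t$.

*Step 2: Links rarely fail in a description.* Fix a description of precision $(q,\varepsilon)$ and an intervention $do(X_z=v)$. In any configuration, decode the word of each point to a nearest encoded constant, and the word of each line to a nearest encoded polynomial, breaking ties by a fixed rule. The word is then at relative distance at least $1/8$ from the encoding of any other label of its kind.

A link *fails* if its two decoded labels are inconsistent. In that case its pair of words is at relative distance at least $1/16$ from every accepted input. At least a fraction $\rho$ of its constraints are therefore violated.

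Add one *initial link*, which fails if the decoded label of $z$ is not $v$. Its constraints compare single bits of the word at $z$ with the encoding of $v$. Failure again violates a fraction at least $\rho$ of them.

We claim that for any $m$ fixed links,

$$\Pr(\text{at least one fails})\le A_2\,\varepsilon\,(1+m/q). \tag{8}$$

Choose one constraint uniformly from each link. If a link fails, a chosen constraint is violated with probability at least $\rho$. It thus suffices to bound by $A_3\varepsilon(1+m/q)$ the probability that one of $m$ fixed constraints is violated.

Suppose $q\ge k_0$. Divide the constraints into at most $1+2k_0m/q$ groups, each involving at most $q$ bits. A group contains a violation with probability at most $q\eta\le\varepsilon$ in the true system, and hence at most $2\varepsilon$ in the description.

Suppose instead that $2\le q<k_0$. A constraint of the initial link is violated with probability at most $2\varepsilon$. For any other constraint, on bits $y_l$, put

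$$\Psi=\Big(1-\sum_\omega w_\omega\Big)^2+\sum_{\omega,l}w_\omega1\{y_l\ne\omega_l\}.$$

This is nonnegative, vanishes before noise, and is at least $1$ if the constraint is violated. It is a constant plus a signed sum of boundedly many indicators of events on at most two bits. In the description, each of these events has probability within $\varepsilon+2\eta\le2\varepsilon$ of its noiseless probability. Hence $\mathbb E\Psi=O(\varepsilon)$, with an absolute constant. A union bound proves (8), because $m\le k_0m/q$.

*Step 3: One change forces many.* Put $\varepsilon_0=1/(100A_2)$ and $t=\lfloor q/(50A_2\varepsilon)\rfloor$. Then $t\ge q/(100A_2\varepsilon)\ge2$, and the right side of (8) is below $1/8$ for $m=2t+1$.

Compare the configurations under $do(X_z=0)$ and $do(X_z=1)$ for the same $U$. We follow a random path, as in the sum-check protocol [14]. Draw $\zeta_1,\dots,\zeta_t$ uniformly from $\mathbb F$, independently of each other and of $U$. Let $z^k$ be $z$ with its first $k$ coordinates replaced by $\zeta_1,\dots,\zeta_k$. Let $\ell_k$ be the line in direction $k$ through $z^{k-1}$; it also contains $z^k$.

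The path uses the initial link and the $2t$ links $(z^{k-1},\ell_k)$ and $(z^k,\ell_k)$. With probability at least $3/4$, none fails in either configuration.

The two decoded labels of $\ell_k$ are determined by $U$ and $\zeta_1,\dots,\zeta_{k-1}$. If they are distinct polynomials, they agree at $\zeta_k$ with probability less than $b/Q\le1/(8t)$. So with probability at least $5/8$, no link fails and no such coincidence occurs.

On this event the two labels of $z^0=z$ differ. If the labels of $z^{k-1}$ differ, so do those of $\ell_k$, and then so do those of $z^k$. Hence the labels of $z^t$ differ.

The point $z^t$ is uniform and independent of $U$. For some value of $U$ of positive probability, at least $Q^t/2$ points therefore carry different words in the two configurations. Each of these words contains a bit that is changed from its undisturbed value by one of the two interventions. Every cause thus has reach at least $Q^t/2>b^t$.

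*Step 4: Counting.* Put $c_0=200A_1A_2$, so that $\beta\ge2A_1/t$, and take $b=\lceil s^{1/t}\rceil$. For large $s$ we have $n_0\le s^{1+\beta}$ and $n_0/b^t\le s^\beta/2$.

Take $\lfloor n/n_0\rfloor$ independent copies of the system, and fill up to $n$ variables with isolated fair coins. Steps 2 and 3 apply to each copy. The number of variables with reach greater than $s$ is at least $nb^t/(2n_0)\ge s^{-\beta}n$. ∎

## Acknowledgement

The question studied here comes from the introduction of [12]. The random coloring in Appendix A.2 is borrowed from the color-coding method of Alon, Yuster and Zwick [1].

## References

[1] Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* **42** 844–856.

[2] Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M. and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* **36** 889–974.

[3] Dall'Agnol, M., Gur, T. and Lachish, O. (2020). A structural theorem for local algorithms with applications to coding, testing, and privacy. arXiv:2010.04985.

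[4] Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* **54** Article 12.

[5] Emadi, S. M. (2026). The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177.

[6] Fleming, N. and Yoshida, Y. (2026). Sensitivity lower bounds for approximation algorithms. In *Proc. SODA 2026*.

[7] Goldberg, G., Gur, T. and Saraogi, S. (2025). Nearly tight lower bounds for relaxed locally decodable codes via robust daisies. arXiv:2511.21659.

[8] Goldberg, G., Gur, T. and Saraogi, S. (2026). Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz–Thompson estimator. arXiv:2611.04678.

[9] Gur, T. and Lachish, O. (2021). On the power of relaxed local decoding algorithms. *SIAM J. Comput.* **50** 788–813.

[10] Ilse, M., Forré, P., Welling, M. and Mooij, J. M. (2021). Combining interventional and observational data using causal reductions. arXiv:2103.04786.

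[11] Janson, S. (1990). Poisson approximation for large deviations. *Random Structures Algorithms* **1** 221–229.

[12] Janzing, D., Balduzzi, D., Grosse-Wentrup, M. and Schölkopf, B. (2013). Quantifying causal influences. *Ann. Statist.* **41** 2324–2358.

[13] Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. In *Proc. STOC 2000* 80–86.

[14] Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM* **39** 859–868.

[15] Yoshida, Y. and Zhang, Z. (2026). Sensitivity lower bounds via locally testable codes. arXiv:2606.31657.
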